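# Optimal Rates for Distributed Subgradient Methods Under Random Quantization and Heterogeneous Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a sum of nonsmooth convex functions on $\mathbb R^d$ over a network in which each link carries its own fixed number of bits per iteration. Doan, Maguluri and Romberg showed that random quantization gives the rate $\ln k/k^{1/4}$ for convex objectives and $1/k^{1/3}$ for strongly convex ones. Later methods recover the exponents $1/2$ and $1$, but their leading terms grow as the connectivity or the bandwidth decreases. We obtain the rates $1/\sqrt k+\tau/k$ and $1/k+\tau^2/k^2$, where $\tau$ is the number of iterations needed to route $d$ bits between the worst pair of nodes. These bounds have no logarithmic factors and hold on every undirected network of $n$ nodes whose links carry at least $\log_2 n$ bits. We also prove that, in high dimension, no randomized algorithm does better on any such network, whatever encoding it uses.

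## 1 Introduction

In network optimization, each of $n$ nodes holds one term of an objective function, and the nodes must minimize the sum by talking to their neighbors. Regression over data held by sensors or processors is a typical example. The distributed subgradient method [1] solves such problems by exchanging real vectors. Actual links carry finitely many bits, often at very different rates, and we ask how much this slows convergence.

Our starting point is the work of Doan, Maguluri and Romberg [2], in which nodes exchange randomly quantized iterates with a fixed number of bits per coordinate. Write $1-\sigma_2$ for the spectral gap of the network. After $k$ iterations, their method has expected error $O(\ln k/((1-\sigma_2)^2k^{1/4}))$ for convex functions. For strongly convex functions, its mean square distance to the solution is $O(1/((1-\sigma_2)^3k^{1/3}))$. The same authors reached $\ln k/\sqrt k$ and $\ln k/k$ with adaptive quantization [3]. Those bounds still involve the spectral gap, and the number of bits per coordinate must grow with $n$, $d$ and $1/(1-\sigma_2)$.

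The strongest later bounds that we know use compressors of quality $\omega\in(0,1]$, following [4]. Up to logarithms, the regret bounds of Yang et al. [5] give the rates $\omega^{-1/2}(1-\sigma_2)^{-1/4}k^{-1/2}$ and $\omega^{-1}(1-\sigma_2)^{-1/2}k^{-1}$. With a central server, the rates $(\omega k)^{-1/2}$ and $(\omega k)^{-1}$ are obtained in [6], and the first matches a lower bound for a class of compressed gradient methods [7]. The results of [5, 6] also cover losses that change over time. In all of these bounds, the cost of communication multiplies the leading term.

With exact communication and fixed functions, local subgradient steps move the network into a lower order term [8, 9]. The corresponding lower bounds [9, 10] restrict how the iterates are formed. Lower bounds on the total number of bits appear in [11, 12, 13]; they do not account for the time that bits spend crossing a network. Graphs with link bandwidths are studied in [14] for nonconvex stochastic problems.

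**Main Contributions.** We show that topology and bandwidths enter the optimal rate through one number, the time $\tau$ needed to route $d$ bits between the worst pair of nodes.

First, we give a method based on random quantization with expected error
$$O\Big(LR\Big(\frac1{\sqrt k}+\frac\tau k\Big)\Big)\qquad\text{and}\qquad O\Big(\frac{L^2}{\mu}\Big(\frac1k+\frac{\tau^2}{k^2}\Big)\Big)$$
for convex and $\mu$-strongly convex objectives, respectively. Here $L$ is the sum of the local Lipschitz constants, $R$ bounds the initial distance to a solution, and the hidden constants are absolute. In the setting of [2], $\tau$ is the diameter of the graph, even with one bit per coordinate.

Second, we prove matching lower bounds on every network in high dimension, with no restriction on iterates or messages. They do not follow from separate bounds on rounds and on bits, because $\tau$ can be much larger than both the diameter and $d$ divided by the minimum cut (Section 5).

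Unlike the method of [2], ours uses knowledge of the network and of the problem constants.

### 1.1 Notation and Definition

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The unit ball is $\mathbb B$, and $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Entropy is measured in nats.

**Random Quantization.** As in [2, 15], $\mathcal Q_\Delta(a)$ rounds a real number $a$ to one of the two adjacent points of $\Delta\mathbb Z$, with probabilities that make the result unbiased. Coordinates of a vector are rounded independently. Considering the cases $|a|\le\Delta$ and $|a|>\Delta$ in each coordinate gives
$$\mathbb E\,\mathcal Q_\Delta(a)=a,\qquad \mathbb E\|\mathcal Q_\Delta(a)\|_1=\|a\|_1,\qquad \mathbb E\|\mathcal Q_\Delta(a)-a\|^2\le\Delta\|a\|_1. \tag{1}$$

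## 2 Problem Formulation

The nodes of a connected undirected graph with $n\ge2$ vertices and diameter $D$ seek to solve
$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)=\sum_{i=1}^n f_i(x), \tag{2}$$
where $\mathcal X\subset\mathbb R^d$ is compact and convex and each $f_i$ is convex. At a point $x\in\mathcal X$, the oracle of node $i$ returns $f_i(x)$ and a subgradient $g_i(x)$ of norm at most $L_i$, where $L_i>0$. Let $L=\sum_iL_i$, let $x^*$ be a solution, and let $f^*=f(x^*)$. The nodes know the network, $\mathcal X$, the constants $L_i$, a point $x_0\in\mathcal X$, and a bound $R\ge\|x_0-x^*\|$.

Each link has an integer bandwidth $B_{ij}=B_{ji}\ge1$, and $B$ is the smallest bandwidth. In one *iteration*, node $i$ calls its oracle at most once, performs any local computation, and sends $B_{ij}$ bits to each neighbor $j$. The setting of [2] has $B_{ij}=bd$, with $b$ bits per coordinate.

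We measure the network by flows over time [16]. The *time-expanded graph* of horizon $T$ has vertices $(i,t)$ for $0\le t\le T$. It has an arc of capacity $B_{ij}$ from $(i,t)$ to $(j,t+1)$ for each pair of neighbors, and an arc of infinite capacity from $(i,t)$ to $(i,t+1)$. Let $\tau_{ij}$ be the least $T$ for which there is a flow of value $d$ from $(i,0)$ to $(j,T)$. The *transfer time* is
$$\tau=\max_{i\ne j}\tau_{ij}.$$

Let $\lambda_{ij}$ be the capacity of a minimum cut between $i$ and $j$ in the original graph. Sending repeatedly along a shortest path, or along the paths of a static maximum flow, gives
$$D\le\tau\le D+d/B,\qquad \tau_{ij}\le n+d/\lambda_{ij}. \tag{3}$$

**Assumption 1.** $B\ge\log_2n$.

This assumption is used only for the upper bounds. Remark 1 states what holds without it.

## 3 A Distributed Subgradient Method Under Random Quantization

We state the method in units where $x_0=0$ and $L=R=1$, obtained by translating and rescaling. For an integer $t\ge1$, let $\nu(t)$ be the largest power of two dividing $t$, and put
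$$\Delta(t)=\frac{1}{\nu(t)^5\sqrt{dN}}.$$

> **Algorithm 1** (inputs $x_0$, $R$ and an integer $N\ge1$).
>
> 1. **Initialize.** Set $w_i=0$, and set all variables with index $t\le0$ to zero.
> 2. **Phases.** For $t=1,\dots,N$, each node $i$ does the following.
>
>    (a) Update the multiplier:
>    $$y_i(t)=\mathcal P_{\mathbb B}\big[y_i(t-1)+2r_i(t-1)-r_i(t-2)\big]. \tag{4}$$
>    (b) Perform $N$ times the step
>    $$w_i\leftarrow\mathcal P_{\mathcal X}\Big[\frac{Nw_i+8u_i(t-1)+y_i(t)-g_i(w_i)/L_i}{N+8}\Big], \tag{5}$$
>    and let $u_i(t)$ be the average of the $N$ new values of $w_i$.
>
>    (c) Draw $q_i(t)=\mathcal Q_{\Delta(t)}\big(L_i[y_i(t)-y_i(t-\nu(t))]\big)$. Sum the integer vectors $q_j(t)/\Delta(t)$ over the network by Lemma 1, with $\ell=6\log_2\nu(t)$, and set
>    $$s(t)=s(t-\nu(t))+\sum_jq_j(t). \tag{6}$$
>    (d) Set
>    $$x(t)=\mathcal P_{\mathcal X}[x(t-1)-s(t)/8],\qquad r_i(t)=x(t)-u_i(t). \tag{7}$$
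> 3. **Output** $z=\frac1N\sum_{t=1}^Nx(t)$.

All nodes hold the same $s(t)$, $x(t)$ and $z$. The vector $y_i$ is a multiplier for the constraint $u_i=x$, and $s(t)$ estimates $\bar y(t)=\sum_iL_iy_i(t)$. With exact sums, the method is a variant of communication sliding [8], with the extrapolation of [17].

### 3.1 The Role of $\nu(t)$

On average, the multipliers move by $O(1/\sqrt N)$ per phase. Their increments can therefore be summed on a grid of width $1/\sqrt{dN}$ using $O(d)$ bits. By (1), the variance of the sum is controlled by the total size of the increments, with no dependence on $n$.

Adding up consecutive increments would let the rounding errors accumulate. In (6), an error made in phase $t$ survives for only $\nu(t)$ phases, and errors that survive longer are made on finer grids. The finer grid costs $O(\log\nu(t))$ extra bits per coordinate, which is $O(1)$ on average. This dyadic bookkeeping is borrowed from private counting [18].

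## 4 Convergence Results

We first state the lemmas on which the analysis rests, with proofs in the appendix. The three theorems follow, and their full proofs are in Section 6.

### 4.1 Preliminaries

The first lemma is the only place where the network enters the upper bounds.

**Lemma 1.** *Suppose that node $i$ holds $a_i\in\mathbb Z^d$ and that all nodes know an integer $\ell\ge0$. Under Assumption 1, there is a deterministic protocol that gives every node $\sum_ia_i$ and stops at all nodes simultaneously, after at most*
$$C\tau\Big(1+\ell+\frac{\sum_i\|a_i\|_1}{2^\ell d}\Big)$$
*iterations. A second protocol achieves the same with $D+d/B$ in place of $\tau$. It does not need Assumption 1, and each node sends the same $B$ bits to all its neighbors.*

The next two lemmas concern Algorithm 1. Define
$$S_x=\sum_{t=1}^N\|x(t)-x(t-1)\|^2,\qquad S_y=\sum_{t=1}^N\sum_iL_i\|y_i(t)-y_i(t-1)\|^2,$$
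and define $S_u$ in the same way as $S_y$.

**Lemma 2.** *Suppose that Assumption 1 holds. In the units of Section 3,*
$$\mathbb E\sum_{t=1}^N\langle\bar y(t)-s(t),x(t)-x^*\rangle\le\mathbb E\big[S_x+\sqrt{S_y}\big],$$
*and the expected number of iterations is at most $N^2+C\tau N(1+\mathbb E\sqrt{S_y})$.*

**Lemma 3.** *Suppose that Assumption 1 holds. If $x_0$ is possibly random and $\mathbb E\|x_0-x^*\|^2\le R^2$, then $\mathbb Ef(z)-f^*\le13LR/N$, and the expected number of iterations is at most $C(N^2+\tau N)$.*

For the lower bound, let $U$ and $V$ be independent uniformly random orthogonal $m\times m$ matrices, and put
$$W=\begin{pmatrix}0&V\\U&0\end{pmatrix}.$$
The following functions force an optimizer to find a vector that $W$ nearly fixes.

**Lemma 4.** *Let $M\ge1$ be an integer and $m\ge CM^5$. For $x=(p,q)\in\mathbb R^m\times\mathbb R^m$, define*
$$F_1(x)=\|q-Up\|,\qquad F_2(x)=\|p-Vq\|-\frac{\langle e_1,p\rangle}{4\sqrt M},\qquad F=F_1+F_2 .$$
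*With probability at least $0.9$, both of the following hold: $\min_{\mathbb B}F\le-1/(3000M)$, and every $x$ with $F(x)<0$ satisfies $\|x-Wx\|\le\|x\|/M$.*

Now let Alice hold $U$ and Bob hold $V$. A *period* consists of at most $12m$ one-bit messages, followed by one *long* message from Alice and one from Bob. Long messages can have any positive length. The order of the speakers and the lengths are fixed in advance.

**Lemma 5.** *Let $J\ge2$, $K\ge1$ and $m\ge J^{17}K^3$. Consider a deterministic protocol with $r\ge1$ periods and at most $KJm$ bits in total. Suppose that its transcript determines a unit vector $x$ such that $\|x-Wx\|\le1/J$ with probability at least $1/2$. Then $r\ge cJ$.*

*Sketch of Proof.* Let $Z$ be the conditional mean of $W$ given the transcript. A nearly fixed vector forces the quadratic form of $(I-(1-1/J)Z)^{-1}$ to reach order $J$. We add messages that keep the conditional covariances of $U$ and $V$ small. With these in place, each period raises the maximum of the quadratic form by $O(1)$ in expectation. ∎

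### 4.2 Convex Functions

**Theorem 1.** *Suppose that Assumption 1 holds. There is a schedule of runs of Algorithm 1 under which, after every iteration $k\ge1$, all nodes hold a common point $z(k)\in\mathcal X$ with*
$$\mathbb Ef(z(k))-f^*\le CLR\Big(\frac1{\sqrt k}+\frac\tau k\Big). \tag{8}$$
*Moreover, $f(z(k))\to f^*$ almost surely.*

*Proof Sketch.* Lemma 3 gives this rate in terms of the expected duration. We impose deadlines, fall back on a smaller $N$ when a deadline is missed, and double $N$ from stage to stage. ∎

### 4.3 Strongly Convex Functions

**Assumption 2.** For a known $\mu>0$, $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x\in\mathcal X$.

This holds whenever $f$ is $\mu$-strongly convex. The individual $f_i$ need only be convex.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. There is a schedule of runs of Algorithm 1 whose common estimate satisfies, for all $k\ge1$,*
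$$\frac\mu2\,\mathbb E\|z(k)-x^*\|^2\le\mathbb Ef(z(k))-f^*\le\frac{CL^2}{\mu}\Big(\frac1k+\frac{\tau^2}{k^2}\Big). \tag{9}$$
*Moreover, $z(k)\to x^*$ almost surely.*

*Proof Sketch.* We restart Algorithm 1, halving $R$ and doubling $N$ each time, and then impose deadlines as before. ∎

**Remark 1.** With the second protocol of Lemma 1, both theorems hold for every $B\ge1$, with $D+d/B$ in place of $\tau$. In the setting of [2] this quantity is at most $2D$. That setting therefore needs neither Assumption 1 nor different messages for different neighbors.

### 4.4 Lower Bounds

Let $b=\max\{1,\max_{ij}B_{ij}/d\}$.

**Theorem 3.** *Fix a network and $L,\varepsilon>0$. In the convex case, fix $R$ and put $N=LR/\varepsilon$. In the strongly convex case, fix $\mu$ and put $N=L/\sqrt{\mu\varepsilon}$. Suppose that $N\ge C$ and $d\ge N^{17}n^6b^3$.*

*Then there are a ball $\mathcal X$ and constants $L_i$ with sum $L$ for which the following holds. If a randomized algorithm runs for $k$ iterations, and one designated node outputs $z\in\mathcal X$ with $\mathbb Ef(z)-f^*\le\varepsilon$ on every instance, then*
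$$k\ge c\,(N^2+\tau N). \tag{10}$$
*In the strongly convex case, this remains true if every $f_i$ is $\mu/n$-strongly convex.*

*Proof Sketch.* A minimum cut of the time-expanded graph lets two players simulate $\tau/2$ iterations in one period. Lemmas 4 and 5 then give the term $\tau N$. The term $N^2$ is the classical oracle bound. ∎

Thus, under Assumption 1 and in the range of Theorem 3, the optimal number of iterations is $\Theta(N^2+\tau N)$ in both cases.

## 5 Examples

**Equal bandwidths.** On a path, $\tau=\Theta(n+d/B)$. On a complete graph, $\tau=\Theta(1+d/(nB))$. On any graph, Remark 1 gives the centralized rate at iteration $k$ as soon as $k\ge D^2$ and $B\ge d/\sqrt k$. This allows far less than one bit per coordinate.

**Fast and slow routes.** Join the nodes $1,\dots,n$ in a path of bandwidth $d$, and join node $1$ to each of $3,\dots,n$ by a narrow link of bandwidth $d/n$. The diameter is at most $2$ and every cut has capacity at least $d$. On the other hand, any single route needs $\Omega(n)$ iterations to move $d$ bits from node $1$ to node $n$.

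Here $\tau=\Theta(\sqrt n)$. Within $T<n-1$ iterations, all flow from node $1$ to node $n$ must use a narrow link into one of the last $T$ nodes, so its value is at most $T^2d/n$. Conversely, any node can exchange $d$ bits with node $1$ in $O(\sqrt n)$ iterations by spreading them over $\lceil\sqrt n\rceil$ nearby nodes. The optimal number of iterations is therefore $\Theta(N^2+\sqrt n\,N)$.

## 6 Proofs of Main Results

### 6.1 Proof of Theorem 1

Put $T(N)=N^2+\tau N$. Suppose that for every power of two $N$ we have a procedure that starts at $x_0$, has expected duration at most $C_0T(N)$, and has expected error at most $E_0N^{-a}$. Here $a\in\{1,2\}$ and $f(x_0)-f^*\le E_0$. Lemma 3 provides this with $a=1$ and $E_0=13LR$.

*Stage $N$* runs the procedures with parameters $N,N/2,\dots,1$, with independent randomness. The run with parameter $N'$ is allotted exactly $\lceil8C_0T(N')\rceil$ iterations. The stage returns the output of the first run that finishes in time, or $x_0$ if none does. The nodes agree on this output because runs stop simultaneously.

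By Markov's inequality, each run misses its deadline with probability at most $1/8$. Since errors are nonnegative, the expected error of the stage is at most
$$\sum_{j\ge0}8^{-j}E_0(2^j/N)^a+N^{-3}E_0\le3E_0N^{-a}.$$

Run the stages $N=1,2,4,\dots$ in order. Let $z(k)$ be the output of the last completed stage, or $x_0$ if there is none. If the last completed stage is $N$, then $k\le CT(2N)$, so $N\ge c\min\{\sqrt k,k/\tau\}$. If there is none, then $k\le C\tau$. In both cases,
$$\mathbb Ef(z(k))-f^*\le CE_0\Big(\frac1{\sqrt k}+\frac\tau k\Big)^a. \tag{11}$$
The expected errors of the stages have a finite sum, so the errors tend to zero almost surely. ∎

### 6.2 Proof of Theorem 2

Assumption 2 and the Lipschitz bound give $\|x_0-x^*\|\le2L/\mu$ and $f(x_0)-f^*\le2L^2/\mu$.

For $j=0,\dots,\log_2N$, run Algorithm 1 with $2^j$ phases and radius $R_j=104L/(\mu2^j)$, starting each run at the preceding output. Suppose that run $j$ starts at mean square distance at most $R_j^2$ from $x^*$, as is true for $j=0$. By Lemma 3, its output $z$ satisfies
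$$\mathbb Ef(z)-f^*\le\frac{13LR_j}{2^j},\qquad \mathbb E\|z-x^*\|^2\le\frac{26LR_j}{\mu2^j}=R_{j+1}^2 .$$
By induction, the whole procedure has expected error at most $1352L^2/(\mu N^2)$ and expected duration at most $CT(N)$. The argument of Section 6.1 with $a=2$ gives (9) and almost sure convergence. ∎

### 6.3 Proof of Theorem 3

Label the nodes so that $\tau=\tau_{12}$. We use two random pairs $(F_1,F_2)$ of positively homogeneous convex functions with subgradients of norm at most $2$.

**Scaling.** Set $f_1=LF_1/8$, $f_2=LF_2/8$, and $f_i=0$ for $i>2$. Take $x_0=0$. In the convex case let $\mathcal X=R\,\mathbb B$. In the strongly convex case let $\mathcal X=\frac{L}{2\mu}\mathbb B$, and add $\frac{\mu}{2n}\|x\|^2$ to every $f_i$. In both cases we may take $L_1=L_2=L/4+L/(2n)$ and $L_i=L/(2n)$ for $i>2$.

Let $M=\lfloor c_1N\rfloor$ for a small absolute constant $c_1$, and let $F=F_1+F_2$. Suppose that $\min_{\mathbb B}F\le-1/(3000M)$. Minimizing along a ray gives $f^*\le-cLR/M$ in the convex case and $f^*\le-cL^2/(\mu M^2)$ in the strongly convex case. Hence $f^*\le-3\varepsilon$ if $c_1$ is small enough. On such an instance, Markov's inequality gives
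$$\Pr[F(z)<0]\ge2/3. \tag{12}$$

**The term $N^2$.** We recall the argument of [19, 20]. Let $F_1(x)=\max_{j\le M^2}\xi_jx_j$ with independent uniform signs $\xi_j$, and let $F_2=0$. Then $\min_{\mathbb B}F=-1/M$.

To answer a query $x$, inspect the signs in order of decreasing $|x_j|$, breaking ties by index, and stop at the first $j$ with $\xi_jx_j\ge0$. The inspected signs determine the value and a subgradient. Each sign not seen before stops the inspection with probability at least $1/2$. Treating $z$ as a last query, the expected number of signs seen is at most $2(k+1)$. If $F(z)<0$, all $M^2$ signs have been seen. So (12) gives $k+1\ge M^2/3$.

**The term $\tau N$.** Use the functions of Lemma 4 with $m=\lfloor d/2\rfloor$. By (12), we can fix the random choices of the algorithm so that, with probability at least $0.6$ over $(U,V)$, we have $z\neq0$ and $\|z-Wz\|\le\|z\|/M$. Only nodes $1$ and $2$ have private inputs. We show that Alice and Bob can simulate $\lceil\tau/2\rceil$ iterations in one period.

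*Case $\tau>2n$.* By (3), $\lambda_{12}\tau\le2d$. Each player simulates one side of a minimum cut between nodes $1$ and $2$. In $\lceil\tau/2\rceil$ iterations, at most $4d\le12m$ bits cross the cut. The long messages are dummy bits.

*Case $\tau\le2n$.* We use a moving cut, in the manner of [21, 22]. The time-expanded graph of horizon $\tau-1$ has a cut of capacity less than $d$ between $(1,0)$ and $(2,\tau-1)$. Let $\pi_i$ be the first $t$ for which $(i,t)$ is on the source side, with $\pi_i=\tau$ if there is none. No infinite arc is cut, so $\pi_1=0$, $\pi_2=\tau$, and
$$\sum_{(i,j)}B_{ij}\max\{\pi_j-\pi_i-1,0\}<d, \tag{13}$$
where the sum is over ordered pairs of neighbors.

At the start of a period, both players know all earlier messages of nodes $1$ and $2$. Each therefore knows the state of every node except the other player's. They maintain the following invariant: after $t$ further iterations, Alice knows the states of the nodes with $\pi_i<\tau-t$, and Bob knows those with $\pi_i>t$.

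Let $t<\tau/2$. To advance one iteration, Bob lacks only the messages from nodes $i$ with $\pi_i\le t$ to nodes $j$ with $\pi_j>t+1$. Alice knows these because $t<\tau-t$, and she sends them. Each link $(i,j)$ is involved for at most $\max\{\pi_j-\pi_i-1,0\}$ values of $t$, so by (13) she sends fewer than $d$ bits in the period. Since $B_{ij}=B_{ji}$, the same holds with the roles exchanged.

The two long messages then list everything that nodes $1$ and $2$ sent during the period. Each has at most $n^2bd$ bits.

In either case we add one last period. In it, a player who knows $z$ announces the point nearest to $z/\|z\|$ in a $1/(2M)$-net of the unit sphere of $\mathbb R^{2m}$ (if $d$ is odd, the unused coordinate of $z$ is dropped throughout). This takes $O(m\log M)$ bits. With probability at least $0.6$, the announced vector $x$ satisfies $\|x-Wx\|\le2/M$.

Put $J=M/2$. The protocol has $r\le2k/\tau+2$ periods. If $r\le J$, it uses at most $KJm$ bits with $K=Cn^2b$. For small $c_1$, the hypothesis on $d$ gives $m\ge J^{17}K^3$ and $m\ge CM^5$, so Lemma 5 applies. Thus $r\ge cJ$ in all cases. Since $N\ge C$, we obtain $k\ge c\tau N$. Together with the oracle bound, this proves (10). ∎

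## 7 Concluding Remarks

In high dimension, the optimal rate for problem (2) depends on the network only through the time needed to route $d$ bits across it. Once $k\ge\tau^2$, neither topology nor quantization affects the order of the error.

Three questions remain. The dimension required in Theorem 3 is large, and we have not tried to reduce it. The lower bound places a constant fraction of $L$ on two nodes, so better rates may be possible for particular choices of the $L_i$. Finally, the second protocol of Lemma 1 is elementary, but the first decodes by exhaustive search, and an efficient replacement would be useful.

## A Proofs of Results in Section 4.1

### A.1 Proof of Lemma 1

By separating positive and negative parts, we may assume that $a_i\in\mathbb Z_{\ge0}^{2d}$. Put $\Sigma=\sum_i\|a_i\|_1$. Fix a root and a shortest-path tree, whose depth $h$ is at most $D$.

**First protocol.** Fix a prime $p\in(n^2,2n^2]$ and put $s_0=\lceil d/\log_2n\rceil$.

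*Sums over $\mathbb F_p$.* We use the linear multicast theorem [23]. In an acyclic network with unit-capacity arcs, suppose that the source has a flow of value $s_0$ to each of at most $n$ sinks. Then, over any field with more than $n$ elements, some linear code delivers $s_0$ source symbols to all the sinks.

In the time-expanded graph of horizon $\tau$, replace each link arc by $\lceil B_{ij}/\log_2n\rceil$ unit arcs, and each infinite arc by $s_0$ unit arcs. By the definition of $\tau$ and integrality, the root has a flow of value $s_0$ to every node. So a linear code over $\mathbb F_p$ computes the map $v\mapsto(v,\dots,v)$ on $\mathbb F_p^{s_0}$. A symbol has at most $4\log_2n$ bits, so by Assumption 1 this takes at most $8\tau$ iterations.

Reversing all arcs and transposing all local maps computes the transposed map $(v_1,\dots,v_n)\mapsto\sum_iv_i$; compare [24]. The reversed schedule is feasible because $B_{ij}=B_{ji}$. Hence all nodes can learn a sum of vectors in $\mathbb F_p^{s_0}$ in $16\tau$ iterations.

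*Finding the scale.* For $j=1,2,\dots$, add the numbers $\min\{\lceil n\|a_i\|_1/(2^jd)\rceil,3n\}$ along the tree, and let the root announce whether the total is at most $2n$. Each test takes $O(D)$ iterations by Assumption 1. The test succeeds if $\Sigma\le2^jd$, and success implies $\Sigma\le2^{j+1}d$. The first successful $j$ therefore satisfies
$$j\le1+\log_2(1+\Sigma/d)\le C(1+\ell+2^{-\ell}\Sigma/d).$$

*Linear hashing.* This step follows the idea of [25]. Write the entries of each $a_i$ in base $n$. Let $v_s\in\mathbb Z_{\ge0}^{2d}$ be the sum over the nodes of the vectors of $s$-th digits, so that $\sum_ia_i=\sum_sn^sv_s$. The entries of $v_s$ are less than $n^2$, and $\|v_s\|_1\le2d\rho_s$ with $\rho_s=\min\{n^2,2^jn^{-s}\}$. The number of possible values of $v_s$ is at most
$$\binom{2d+\lfloor2d\rho_s\rfloor}{2d}\le e^{2d\phi(\rho_s)},\qquad \phi(\rho)=\ln(1+\rho)+\rho\ln(1+1/\rho).$$
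At most $1+j/\log_2n$ indices have $\rho_s\ge1$, and for them $\phi(\rho_s)\le2+\min\{2\ln n,j\}$. For the others, $\phi(\rho_s)\le2\sqrt{\rho_s}$. Hence the tuple $(v_s)_s$ lies in a known set $\mathcal S$ with $\ln|\mathcal S|\le Cjd$, whose elements remain distinct modulo $p$.

A uniformly random matrix over $\mathbb F_p$ with more than $2\log_p|\mathcal S|$ rows is injective on $\mathcal S$ with positive probability. Fix such a matrix, with $O(js_0)$ rows. Each node applies it to its own digits, the nodes sum the results in $O(j\tau)$ iterations, and each node recovers $(v_s)_s$.

**Second protocol.** Encode an integer $v\ge0$ by its $\ell$ lowest binary digits, least significant first, followed by $\lfloor v/2^\ell\rfloor$ ones and a zero [26]. Encode a vector by concatenation, padded with zeros. The code of any partial sum of the $a_i$ has length at most $2d(\ell+1)+2^{-\ell}\Sigma$.

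We claim that the first $s$ bits of the code of a sum are determined by the first $s$ bits of the codes of its summands. Let $j$ be the first coordinate whose codeword is incomplete in some summand; if there is none, the sum is known. The earlier coordinates of the sum are known. Codeword length is monotone in $v$, so codeword $j$ starts no earlier in the sum than in any summand.

Suppose that $e\geq1$ of the first $s$ positions remain when codeword $j$ of the sum starts. Each summand has then shown either $e$ bits of its codeword $j$ or all of it. This determines the lowest $\min\{e,\ell\}$ digits of the sum. If $e>\ell$, the incomplete summand has shown at least $e-\ell$ ones after its low digits, so the remaining $e-\ell$ bits of the sum are ones. The claim follows.

Use odd iterations for upward traffic and even ones for downward traffic. By the claim, a node at depth $h'$ can send the $j$-th block of $B$ bits of the code of its subtree sum in upward slot $h-h'+j$. In the downward slots the root sends zeros until it has the total, and then sends a one followed by the code of the total. The other nodes relay this stream. The code is self-delimiting and the depths are known, so all nodes can compute a common stopping time. The duration is $O(D+(d(\ell+1)+2^{-\ell}\Sigma)/B)$. ∎

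### A.2 Proof of Lemma 2

Let $v(t)=\sum_iL_i\|y_i(t)-y_i(t-\nu(t))\|_1$. For a fixed power of two $\nu$, the intervals $(t-\nu,t]$ with $\nu(t)=\nu$ are disjoint. Since $\sum_iL_i=1$, the Cauchy–Schwarz inequality gives
$$\sum_{t:\,\nu(t)=\nu}v(t)\le\sqrt{dNS_y}. \tag{14}$$

Let $e(t)$ be the sum of the nodes' rounding errors in phase $t$. The earlier phases determine $y_i(t)$ and $x(t-1)$. Given those phases, $e(t)$ has mean zero and, by (1) and independence, second moment at most $\Delta(t)v(t)$.

Let $I(t)=\{t'\le N: t\le t'<t+\nu(t)\}$. Unrolling (6) gives $s(t')-\bar y(t')=\sum_{t:\,t'\in I(t)}e(t)$. The expectation in the lemma therefore equals
$$-\mathbb E\sum_t\sum_{t'\in I(t)}\langle e(t),x(t')-x(t-1)\rangle .$$
Put $S(t)=\sum_{t'\in I(t)}\|x(t')-x(t'-1)\|^2$. The absolute value of the inner sum is at most
$$\nu(t)^{3/2}\|e(t)\|\sqrt{S(t)}\le\frac{\nu(t)^4}2\|e(t)\|^2+\frac{S(t)}{2\nu(t)}.$$
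The sets $I(t)$ with $\nu(t)=\nu$ are disjoint. By (14), these indices contribute at most $\mathbb E[\sqrt{S_y}+S_x]/(2\nu)$. Summing over the powers of two proves the first claim.

For the duration, step (b) takes $N^2$ iterations in total. By (1) and Lemma 1, step (c) of phase $t$ has expected duration at most
$$C\tau\Big(1+6\log_2\nu(t)+\frac{\sqrt{N/d}\;\mathbb Ev(t)}{\nu(t)}\Big).$$
Now sum over $t$, using $\sum_{t\le N}\log_2\nu(t)\le N$ and (14). ∎

### A.3 Proof of Lemma 3

Work in the units of Section 3, in which the hypothesis reads $\mathbb E\|x^*\|^2\le1$. Put $h_i=f_i/L_i$, which is $1$-Lipschitz.

*Local steps.* Consider one step (5), from $w$ to $w^+$, and write $u=u_i(t-1)$ and $g=g_i(w)/L_i$. The point $w^+$ minimizes the $(N+8)$-strongly convex function
$$\langle g-y_i(t),\cdot\rangle+4\|\cdot-u\|^2+\tfrac N2\|\cdot-w\|^2$$
over $\mathcal X$. Also $h_i(w^+)-h_i(x^*)\le\langle g,w^+-x^*\rangle+2\|w^+-w\|$. Using $2a-Na^2/2\le2/N$, we get
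$$\begin{aligned}h_i(w^+)-h_i(x^*)-\langle y_i(t),w^+-x^*\rangle\le{}&4\big(\|u-x^*\|^2-\|w^+-x^*\|^2-\|w^+-u\|^2\big)\\&+\tfrac N2\big(\|w-x^*\|^2-\|w^+-x^*\|^2\big)+\tfrac2N .\end{aligned}$$
Average over the steps of a phase, apply Jensen's inequality, and sum over the phases:
$$\sum_t\big[h_i(u_i(t))-h_i(x^*)-\langle y_i(t),u_i(t)-x^*\rangle\big]\le\tfrac92\|x^*\|^2+2-4\sum_t\|u_i(t)-u_i(t-1)\|^2. \tag{15}$$

*Multipliers.* Fix $y\in\mathbb B$, drop the index $i$, and write $a(t)=r(t)-r(t-1)$. Then
$$\begin{aligned}\langle r(t),y-y(t)\rangle={}&\langle2r(t-1)-r(t-2),y-y(t)\rangle+\langle a(t-1),y(t)-y(t-1)\rangle\\&+\langle a(t),y-y(t)\rangle-\langle a(t-1),y-y(t-1)\rangle .\end{aligned}$$
By (4), the first term is at most $\frac12(\|y-y(t-1)\|^2-\|y-y(t)\|^2-\|y(t)-y(t-1)\|^2)$. The second is at most $\|a(t-1)\|^2+\frac14\|y(t)-y(t-1)\|^2$. The last two telescope to $\langle a(N),y-y(N)\rangle\le\frac12\|a(N)\|^2+\frac12\|y-y(N)\|^2$. Hence
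$$\sum_t\langle r_i(t),y-y_i(t)\rangle\le\tfrac12+\sum_t\|r_i(t)-r_i(t-1)\|^2-\tfrac14\sum_t\|y_i(t)-y_i(t-1)\|^2. \tag{16}$$
Summed over $i$ with weights $L_i$, the middle term is at most $2S_x+2S_u$.

*Common iterate.* The projection in (7) gives
$$\sum_t\langle s(t),x(t)-x^*\rangle\le4\|x^*\|^2-4S_x. \tag{17}$$

*Combination.* Let $\hat y_i\in\mathbb B$ maximize $\langle\sum_tr_i(t),\cdot\rangle$. Convexity and the Lipschitz bound give
$$N(f(z)-f^*)\le\sum_iL_i\sum_t\big[h_i(u_i(t))-h_i(x^*)+\langle r_i(t),\hat y_i\rangle\big].$$
Each bracket is the sum of the bracket in (15), $\langle r_i(t),\hat y_i-y_i(t)\rangle$, and $\langle y_i(t),x(t)-x^*\rangle$. Apply (15)–(17), Lemma 2, and $\sqrt{S_y}\le2+S_y/8$. The result is
$$\mathbb E\big[N(f(z)-f^*)+S_x+2S_u+S_y/8\big]\le\tfrac{17}2\,\mathbb E\|x^*\|^2+\tfrac92\le13 .$$
All terms on the left are nonnegative. This proves the error bound and gives $\mathbb ES_y\le104$, so Lemma 2 bounds the duration. ∎

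### A.4 Proof of Lemma 4

The matrix $O=VU$ is uniformly distributed. Put $v_t=O^te_1$ for $t\in\mathbb Z$, and $M'=2048M$. We first show that, with probability at least $0.9$,
$$|\langle v_0,v_t\rangle|\le\frac1{4M'}\qquad\text{for }1\le t\le2M'. \tag{18}$$

Let $u_0=e_1$. Let $a_j$ be the projection of $Ou_j$ onto the span of $u_0,\dots,u_j$, and let $u_{j+1}$ be $Ou_j-a_j$, normalized. Given $Ou_0,\dots,Ou_{j-1}$, the vector $Ou_j$ is uniform on the unit sphere of a subspace of dimension $m-j$. Thus $\mathbb E\|a_j\|^2\le(j+1)/(m-j)$. Since $\|Ou_j-u_{j+1}\|\le2\|a_j\|$, every $t$ in (18) satisfies
$$|\langle v_0,v_t\rangle|\le\|v_t-u_t\|\le2\sum_{j<2M'}\|a_j\| .$$
Markov's inequality now gives (18) for $m\ge CM^5$.

Assume (18). Since $\langle v_s,v_t\rangle=\langle v_0,v_{|t-s|}\rangle$, we have $\|\sum_{|t|\le M'}\alpha_tv_t\|\le2\|\alpha\|$ for every $\alpha$.

Take $p=\sum_{|t|<M'}(1-|t|/M')v_t$. Then $\langle e_1,p\rangle\ge1/2$, $\|p\|\le128\sqrt M$, and $\|p-Op\|\le2\sqrt{2/M'}=1/(16\sqrt M)$. So $F(p,Up)\le-1/(16\sqrt M)$, while $\|(p,Up)\|\le182\sqrt M$. Normalizing proves the first claim.

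For any $x=(p,q)$, put $\rho=\|q-Up\|+\|p-Vq\|$. Both $\|x-Wx\|$ and $\|p-O^Tp\|=\|p-Op\|$ are at most $\rho$. The identity
$$e_1=\frac1M\sum_{t=0}^{M-1}v_t+(I-O)\sum_{t=0}^{M-1}\Big(1-\frac{t+1}M\Big)v_t$$
gives $\langle e_1,p\rangle\le2\|p\|/\sqrt M+2\sqrt M\rho$. Hence $F(x)\ge\rho/2-\|p\|/(2M)$, which proves the second claim. ∎

### A.5 Proof of Lemma 5

Write $x=(p,q)$. Append one period in which Alice reports whether $\|q-Up\|\le1/J$ and Bob reports whether $\|p-Vq\|\le1/J$. With probability at least $1/2$, both say yes.

Given a partial transcript, $U$ and $V$ are independent, and each is uniform on a subset of the orthogonal group. For a subset $\mathcal A$ of positive measure, let $X(\mathcal A)$ be its mean.

**Step 1: regular sets.** Call $\mathcal A$ *$\lambda$-regular* if there is a matrix $X^\circ$ such that every $\mathcal A'\subseteq\mathcal A$ of positive measure satisfies
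$$m\|X(\mathcal A')-X^\circ\|_F^2\le m\|X(\mathcal A)-X^\circ\|_F^2+1+\lambda\ln\frac1{\Pr(\mathcal A'\mid\mathcal A)}. \tag{19}$$

The whole group is $6$-regular, by a Gaussian comparison as in [27]. Write a standard Gaussian matrix in polar form $US$, with $U$ uniform and independent of $S$. Then $\mathbb ES=aI$ for some $a>0$. Since $\mathbb E\operatorname{tr}S^2=m^2$ and $\mathbb E\operatorname{tr}S^4=m^2(2m+1)$, Hölder's inequality gives $a^2\ge m/3$. By Jensen's inequality, every matrix $\Theta$ satisfies
$$\Pr(\mathcal A')\,e^{\langle\Theta,X(\mathcal A')\rangle}\le\mathbb Ee^{\langle\Theta,U\rangle}\le\mathbb Ee^{\langle\Theta,US/a\rangle}\le e^{3\|\Theta\|_F^2/(2m)}.$$
Taking $\Theta=mX(\mathcal A')/3$ gives (19) with $X^\circ=0$ and $\lambda=6$.

Next we adapt the partitions of [28]. For $\lambda\ge1$, every $\mathcal A$ has, up to a null set, a countable partition into $\lambda$-regular cells $\mathcal A_j$ whose conditional probabilities $p_j$ satisfy
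$$\sum_jp_j\ln\frac1{p_j}\le2+\frac m\lambda\sum_jp_j\|X(\mathcal A_j)-X(\mathcal A)\|_F^2. \tag{20}$$
To see this, choose $\mathcal A_j$ among the subsets $\mathcal A'$ of the part not yet covered so that it comes within $1$ of the supremum of
$$m\|X(\mathcal A')-X(\mathcal A)\|_F^2+\lambda\ln\Pr(\mathcal A'\mid\mathcal A).$$
Then $\mathcal A_j$ satisfies (19) with $X^\circ=X(\mathcal A)$. Let $\rho_j$ be the conditional probability of the part not covered before this choice. Comparison with that part gives
$$m\|X(\mathcal A_j)-X(\mathcal A)\|_F^2+\lambda\ln p_j\ge\lambda\ln\rho_j-1 .$$
The first term is at most $4m^2$, so $p_j/\rho_j$ is bounded below and the cells exhaust $\mathcal A$. Averaging, and using $\sum_jp_j\ln(1/\rho_j)\le\int_0^1\ln(1/s)\,ds=1$, proves (20).

Finally, let $U$ be uniform on a $24$-regular set $\mathcal A$, and let $\|\Theta\|_F=1$. We claim that $\zeta=\langle\Theta,U-X(\mathcal A)\rangle$ has variance $\sigma^2\le\delta:=100/m$. Assume $\sigma>0$, and partition $\mathcal A$ by the integer nearest to $\zeta/\sigma$. This integer has mean absolute value at most $3/2$. Its entropy is therefore less than $3$, by comparison with the distribution $2^{-|j|}/3$. Conditioning on it leaves $\zeta$ with expected variance at most $\sigma^2/4$. Averaging (19) over the partition gives $\frac34m\sigma^2\le73$, which proves the claim.

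Applying the claim entry by entry, we obtain for all fixed matrices $A,A'$
$$\mathbb E\|A(U-X(\mathcal A))A'\|_F^2\le\delta\|A\|_F^2\|A'\|_F^2. \tag{21}$$

**Step 2: the extended protocol.** After each message, let the speaker also name the cell that contains his or her input in the partition (20) of the current set. Use $\lambda=24$ after one-bit messages and $\lambda=12$ after long ones. A message together with this addition is a *step*. Both players' sets are $24$-regular after every step, and $12$-regular at the start of every period.

Let
$$Z_t=\begin{pmatrix}0&Y_t\\X_t&0\end{pmatrix}$$
be the conditional mean of $W$ after $t$ steps. This is a martingale with $Z_0=0$ and $\|Z_t\|\le1$. The increment $H_t=Z_{t+1}-Z_t$ lies in the speaker's block, so $H_t^2=0$.

Consider a stretch of steps that contains $\beta$ original bits, starts with both sets $\lambda$-regular, and uses partition parameters at least $2\lambda$. Conditionally on its start, let $\mathsf H$ be the entropy of its transcript and $Q$ the expected sum of $\|H_t\|_F^2$. The probability of a transcript is the product of the conditional probabilities of the two players' sets. Averaging (19) for both players therefore gives $mQ\le2+\lambda\mathsf H$. The chain rule, (20) and orthogonality of martingale increments give $\mathsf H\le3\beta+mQ/(2\lambda)$. Hence
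$$Q\le(4+6\lambda\beta)/m. \tag{22}$$

For the one-bit part of a period, (22) with $\lambda=12$ gives $Q\le C$. For the whole protocol, (22) with $\lambda=6$ gives $Q\le\kappa/4$, where $\kappa=CKJ$. Stop the protocol as soon as $\|Z_t\|_F^2>\kappa$. By Doob's inequality, this happens with probability at most $1/4$.

Divide the steps into *epochs*. Each long step is an epoch. Within the one-bit part of a period, an epoch ends as soon as $Z_t$ is at Frobenius distance more than $1/2$ from its value at the start of the epoch. It also ends if that part ends or the protocol is stopped. Orthogonality of increments and (22) show that the expected number $\bar e$ of epochs satisfies $1\le\bar e\le Cr$.

Over any epoch, the block of the player who does not take its last step changes by at most $1/2$ in norm.

**Step 3: the effect of one epoch.** Put $\theta=1-1/J$ and
$$G_t=(I-\theta Z_t)^{-1},\qquad \Lambda(G)=\max_{\|w\|=1}\langle w,Gw\rangle .$$
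Then $\|G_t\|\le J$, and the symmetric part of $G_t$ is positive semidefinite.

Let $Z,G$ and $Z',G'$ be the values at the start and end of an epoch. Take the left and right singular vectors of the two blocks of $Z$ whose singular values exceed $J^{-2}$, each placed in its own half of $\mathbb R^{2m}$. Let $P$ be the orthogonal projection onto their span, and let $P^\perp=I-P$. Then $P$ is block diagonal, and
$$\operatorname{rank}P\le2J^4\kappa,\qquad\|Z-PZP\|\le2J^{-2},\qquad\|P^\perp ZP^\perp\|\le J^{-2}.$$
We claim that
$$\Lambda(G')\le\Lambda(G)+264+65\eta,\qquad \eta:=\|P(G'-G)P\|+J^2\|P(Z'-Z)P\|. \tag{23}$$

Write $T_{11},T_{12},T_{21},T_{22}$ for the blocks of $\theta Z'$ with respect to $(P,P^\perp)$, and use the same subscripts for $G$ and $G'$. Positive semidefiniteness and the Cauchy–Schwarz inequality give
$$\Lambda(G')\le\Lambda(G'_{11})+\Lambda(G'_{22})\le\Lambda(G)+\eta+\|G'_{22}\| .$$
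Block inversion gives
$$G'_{22}=(I-T_{22})^{-1}+(I-T_{22})^{-1}\,T_{21}G'_{11}T_{12}\,(I-T_{22})^{-1}.$$
We bound this with three estimates.

First, $T_{22}$ is off-diagonal with respect to the two halves of $\mathbb R^{2m}$. One of its blocks has norm at most $1/2+J^{-2}\le3/4$, and the other has norm at most $1$. So $\|T_{22}^2\|\le3/4$ and $\|(I-T_{22})^{-1}\|\le8$.

Second, for any $u$, put $v=(I-T_{11})^{-1}T_{12}u$. The contraction $\theta Z'$ maps $(v,u)$ to $(v,T_{21}v+T_{22}u)$. Hence $\|T_{21}v+T_{22}u\|\le\|u\|$, and so $\|T_{21}(I-T_{11})^{-1}T_{12}\|\le2$.

Third, the resolvent identity gives $\|G_{11}-(I-T_{11})^{-1}\|\le J^2\|Z-PZ'P\|$. Therefore $\|G'_{11}-(I-T_{11})^{-1}\|\le2+\eta$.

Together these give $\|G'_{22}\|\le8+64(4+\eta)$, which proves (23).

**Step 4: the errors $\eta$ are small.** For a step from time $t$ to $t+1$, in an epoch with projection $P$, put
$$A_t=\begin{pmatrix}P\\Z_t\end{pmatrix},\qquad A_t'=\begin{pmatrix}P&Z_t\end{pmatrix},\qquad\gamma_t=\|A_tH_tA_t'\|_F .$$
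Both $\|A_t\|_F^2$ and $\|A'_t\|_F^2$ are at most $\chi:=3J^4\kappa$. We first show that
$$\Gamma:=\mathbb E\sum_t\gamma_t^2\le13\,\delta\chi^2\bar e. \tag{24}$$

Let $\Xi_t$ have lower left block $U-X_t$ and zeros elsewhere. Within an epoch, let $\Psi_t$ be the conditional mean of $\|A_t\Xi_tA'_t\|_F^2$ given the transcript, and set it to zero when the epoch ends. By (21), it starts at no more than $\delta\chi^2$.

The product of two matrices supported in the lower left block is zero. Hence $A_t\Xi_tA'_t$ does not involve the block $X_t$ of $A_t$ or $A'_t$. By orthogonality, a step of Alice therefore lowers $\Psi_t$, in conditional mean, by at least the conditional mean of $\gamma_t^2$.

A step of Bob leaves $\Xi_t$ and its conditional law unchanged. Expand
$$A_{t+1}\Xi_tA'_{t+1}=\Phi_0+\Phi_1+\Phi_2,$$
where $\Phi_j$ has degree $j$ in $H_t$. Let $|\cdot|$ be the root mean square Frobenius norm over $\Xi_t$, with inner product $(\cdot,\cdot)$. By (21),
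$$|\Phi_0|\le\sqrt\delta\,\chi,\qquad|\Phi_1|\le2\sqrt{\delta\chi}\,\|H_t\|_F,\qquad|\Phi_2|\le\sqrt\delta\,\|H_t\|_F^2 .$$
If the epoch continues, then $\|H_t\|_F\le1$, and so
$$\Psi_{t+1}\le\Psi_t+2(\Phi_0,\Phi_1)+11\,\delta\chi\|H_t\|_F^2 .$$
This inequality also holds if the epoch ends, because its right side is at least $|\Phi_0+\Phi_1|^2\ge0$. The middle term is linear in $H_t$, so it has conditional mean zero.

Sum these estimates over all steps and epochs, and add the same bound with the players exchanged. This gives $\Gamma\le2\delta\chi^2\bar e+11\delta\chi\kappa$, which implies (24).

Now use the identity
$$G_{t+1}-G_t=\theta G_tH_tG_t+\theta^2G_tH_tG_{t+1}H_tG_t .$$
We have $PG_t=(I\ \ \theta PG_t)\,A_t$, where the first factor has norm at most $J$. Likewise $G_tP$ equals $A'_t$ times a matrix of norm at most $J$. So $PG_tH_tG_tP$ and $J^2PH_tP$ are martingale differences of Frobenius norm at most $J^2\gamma_t$.

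Since $H_t^2=0$, we also have $H_tG_{t+1}H_t=\theta H_tZ_tG_{t+1}H_t$. Hence the second-order term, multiplied by $P$ on both sides, has norm at most $J^3\gamma_t\|H_t\|_F$.

The epoch of a step and its projection $P$ are determined before the step is taken. Orthogonality of martingale differences and the Cauchy–Schwarz inequality therefore give
$$\mathbb E\sum_{\text{epochs}}\eta\le2J^2\sqrt{\bar e\,\Gamma}+J^3\sqrt{\kappa\Gamma}\le C\bar e\,\frac{J^7\kappa^{3/2}}{\sqrt m}\le C\bar e,$$
where the last inequality uses $m\ge J^{17}K^3$. By (23), the final value $G$ satisfies $\mathbb E\Lambda(G)\le1+C\bar e\le Cr$.

**Step 5: conclusion.** With probability at least $1/4$, the protocol is not stopped and both players say yes. Their two inequalities then hold on their entire sets, so the final mean satisfies $\|x-Zx\|\le2/J$.

Put $w=(I-\theta Z)x$. Then $\|w\|\le3/J$ and $\langle w,Gw\rangle=\langle w,x\rangle\ge1/J$, so $\Lambda(G)\ge J/9$. Since $\Lambda(G)\ge0$ always, we conclude that $J/36\le\mathbb E\Lambda(G)\le Cr$. ∎
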